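# THE NEED FOR NEGATIVE PRIORS IN THE SEQUENTIAL COMPOUND DECISION PROBLEM

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** In a sequential compound decision problem, one problem with $m$ states and $n$ decisions recurs $N$ times. The states form an arbitrary unknown sequence, and each decision may use the observations made so far. The regret is the average risk less the Bayes envelope at the empirical distribution of the states. Van Ryzin [14] bounded the regret by $O(N^{-1/2})$ for the procedure which plays Bayes against an unbiased estimate of that distribution. This removed the artificial randomization of Hannan [5] and Samuel [10]. For $m=n=2$, under continuity conditions, he also obtained bounds on both sides of the higher orders $o(N^{-1/2})$ and $N^{-1}\log N$.

As he remarks, an unbiased estimate must sometimes have negative components, so that his procedure plays Bayes against a signed measure. It is tempting to truncate the estimate, or to use instead a maximum likelihood estimate or a posterior mean. For $m=2$ truncation does no harm. We ask whether the negative weights can be removed in general, as the randomization was. For $m\ge3$ their removal has a price, which we identify.

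Call an estimate *proper* if it is nonnegative, *symmetric* if it ignores the order of the past observations, and *loss-free* if it does not depend on the loss matrix. Under a continuity condition and a third moment condition, Theorems 4.1 and 4.2 show the following for $m\ge3$.

(a) Every proper loss-free estimate fails to give a two-sided bound $o(N^{-1/2})$, for almost every nontrivial loss matrix.

(b) If the estimate is also symmetric, the upper bound alone fails.

Statement (b) covers truncation, projection on the simplex, maximum likelihood, and the Bayes procedure for any exchangeable prior on the states.

Section 5 shows that no hypothesis in (b) can be omitted. Under a bounded density condition, *any two of the three properties are compatible with the upper bound $O(N^{-1}\log N)$, while the best order compatible with all three is exactly $N^{-1/2}$.* The main construction there is a proper loss-free estimate which discounts the past and truncates after every observation. In a zero-one testing problem with three normal populations, maximum likelihood has maximal regret at least $cN^{-1/2}$, while this estimate and the signed one both achieve $O(N^{-1}\log N)$.

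When past states are revealed there is no such conflict. Luo, Senapati and Sharan [7], Dewasurendra [1], and Frongillo, Luo, Mehta and Schneider [3] give proper, symmetric, loss-free forecasts with regret $O(N^{-1}\log N)$ for all smooth losses at once. By (b), these results do not extend to hidden states. With hidden states, Bayes compound procedures go back to Robbins [9], and admissible sequential ones were studied by Vardeman [15]. The problem has reappeared as "label shift." There Wu, Guo, Su and Weinberger [16] obtain sequential bounds of order about $N^{-1/2}$, and maximum likelihood is the favored estimate for a fixed sample [4]. It is well known that unbiasedness conflicts with range restrictions [11], and that bias can then be reduced only at a cost in variance [2]. We need a bound on the bias which no increase of variance can evade, and this is Lemma 2.3.

**2. Preliminaries.**

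2.1. *The problem.* Let $P_\theta$, $\theta\in\Omega=\{1,\dots,m\}$, be known distributions. Let $L=(L(\theta,d))$ be an $m\times n$ loss matrix, $m,n\ge2$, with rows $L_\theta$ and columns $L^d$. Call $L$ *regular* if the entries within each row are distinct, and *trivial* if one column is minimal in every row. Lebesgue almost every matrix is regular.

Given $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$, the observations $X_k\sim P_{\theta_k}$ are independent. A procedure $\mathbf t=\{t_k\}$ specifies a probability vector $t_k(X_1,\dots,X_k)$ on the decisions at each stage $k$.

2.2. *Notation.* For $u,v\in\mathbb R^m$, write $(u,v)$ for the inner product, $\|u\|$ for the Euclidean norm, $uv$ for the componentwise product, and $u^+,u^-$ for the positive and negative parts. Let $\epsilon_\theta$ be the basis vectors, $\mathbf 1$ their sum, and $\Delta$ the probability simplex. Put $\mu=\sum P_\theta$ and $f_\theta=dP_\theta/d\mu$, with $f=(f_1,\dots,f_m)\in\Delta$.

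For $\xi\in\mathbb R^m$ let $d(\xi,x)$ be the least $d$ minimizing $(\xi,L^df(x))$. Define
$$\rho_\theta(\xi)=\int L(\theta,d(\xi,x))\,dP_\theta,\qquad \phi(\xi)=(\xi,\rho(\xi)),\qquad B(\xi',\xi)=(\xi',\rho(\xi))-\phi(\xi').$$
The risk vector $\rho$ is unchanged by positive scaling, the Bayes envelope $\phi$ is concave and positively homogeneous, and $B\ge0$. Substitution gives
$$B(\xi',\zeta)=B(\xi,\zeta)+(\xi'-\xi,\rho(\zeta)-\rho(\xi))+B(\xi',\xi).\tag{2.1}$$

With $\nu_k=\sum_{j\le k}\epsilon_{\theta_j}$, the total regret is
$$D_N(\boldsymbol\theta,\mathbf t)=\sum_{k=1}^N E(L_{\theta_k},t_k)-\phi(\nu_N).$$
The regret function of [14] and of Section 1 is $D_N/N$. Set
$$D_N^+=\max_{\boldsymbol\theta}D_N,\qquad D_N^\pm=\max_{k\le N}\max_{\boldsymbol\theta}|D_k|.$$
Positive constants $c,C$ may change from line to line. They, and all bounds written with $O$ or $o$, depend only on the distributions and the loss matrices.

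2.3. *Conditions and lemmas.* We use the following conditions.

(I) $\mu\{(w,f)=0\}=0$ for every $w\ne0$.

(II) The measure induced on $\Delta$ by $f$ from $\mu$ has a bounded Lebesgue density.

(III) $P_l\{f_l>z(f_i+f_j)\}\le Cz^{-2}$ for all $z>0$ and all distinct $i,j,l$.

The first two are $m$-state forms of the conditions so named in [14]; compare also [13]. Condition (I) makes the densities linearly independent and positive a.e. Condition (III) follows from Markov's inequality if $\int(f_l/f_i)^3dP_i<\infty$ for all $i,l$.

Let $\omega(\delta)=\sup_{\|w\|=1}\mu\{|(w,f)|\le\delta\}$. Under (I), compactness of the sphere gives $\omega(\delta)\to0$ as $\delta\to0$. Under (II), $\omega(\delta)\le C\delta$. Indeed, if the components of the unit vector $w$ have range at least $\frac12m^{-1/2}$, the inequality defines a slab of width $O(\delta)$ in $\Delta$. Otherwise $|(w,\cdot)|\ge\frac12m^{-1/2}$ throughout $\Delta$. Condition (II) also gives $\mu\{f_i+f_j<1/z\}\le Cz^{-2}$ when $m\ge3$. Thus (II) implies both (I) and (III).

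LEMMA 2.1. *If $L$ is regular and $\xi\ne0$, then, with $\delta=\|\xi'-\xi\|$,*
$$\|\rho(\xi')-\rho(\xi)\|\le C\omega(C\delta/\|\xi\|),\qquad B(\xi',\xi)\le\delta\,\|\rho(\xi')-\rho(\xi)\|.$$

PROOF. Suppose $d=d(\xi,x)$ differs from $d'=d(\xi',x)$, and let $u=L^d-L^{d'}$. Then $(\xi u,f(x))\le0\le(\xi'u,f(x))$, whence
$$|(\xi u,f(x))|\le C\delta.\tag{2.2}$$
Regularity gives $\|\xi u\|\ge c\|\xi\|$, and summing over $d\ne d'$ proves the first inequality. The second holds because $B(\xi',\xi)+B(\xi,\xi')=(\xi'-\xi,\rho(\xi)-\rho(\xi'))$. ∎

LEMMA 2.2. *Let $L$ be regular, and let the random vector $Y$ satisfy $\|EY\|\ge cN$ and $E\|Y-EY\|^2\le CN$. Then the nonnegative quantity $\phi(EY)-E\phi(Y)$ is $o(N^{1/2})$ under* (I) *and $O(1)$ under* (II).

PROOF. The quantity equals $EB(Y,EY)$, and we apply Lemma 2.1. Under (II) the bound is $CE\|Y-EY\|^2/N$. Under (I), splitting at $\|Y-EY\|=N^{3/4}$ gives the bound $CN^{1/2}\omega(CN^{-1/4})+CN^{1/4}$. ∎

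The next lemma says that the mean of a nonnegative statistic is nearly log-convex in a small mixing proportion. Such a mean cannot be close to a positive multiple of that proportion.

LEMMA 2.3. *Let $Q_1\ll Q_0$ be distributions, $r=dQ_1/dQ_0$, and $Q_1\{r>z\}\le Kz^{-2}$ for $z\ge1$. Let $g(y)$ be the mean of a statistic $G$, $0\le G\le1$, of $M$ independent observations from $Q_y=(1-y)Q_0+yQ_1$. If $0<y\le\frac14$ and $(1+4K)My^2\le\frac12$, then*
$$g(y)\le3\{g(0)g(2y)\}^{1/2}+4(1+8K)My^3.$$

PROOF. The density $\ell_y=1+y(r-1)$ satisfies $\ell_{2y}\ge\frac12$, so
$$\ell_y^2=\ell_{2y}+y^2(r-1)^2\le\ell_{2y}\{1+2y^2(r-1)^2\}.$$
Let $w=\min\{1,y^2(r-1)^2\}$ and $H=\{\sum_i w(X_i)<1\}$. On $H$ we have $\prod\ell_y(X_i)\le3\prod\ell_{2y}(X_i)^{1/2}$. By the Schwarz inequality under $Q_0^M$, the event $H$ contributes at most $3\{g(0)g(2y)\}^{1/2}$ to $g(y)$.

For $1\le z\le1/y$,
$$Q_y\{|r-1|>z\}\le(z^{-1}+y)Q_1\{r>z\}\le2Kz^{-3}.$$
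Integrating this tail gives $\int w\,dQ_y\le(1+4K)y^2$ and $\int w^2dQ_y\le(1+8K)y^3$. Thus $\sum w(X_i)$ has mean at most $\frac12$, and Chebyshev's inequality gives $Q_y^M(H^c)\le4(1+8K)My^3$. ∎

**3. Sequential procedures based on estimates.** An *estimate* is a sequence $T=\{T_k\}$, where $T_k\in\mathbb R^m$ is a measurable function of $X_1,\dots,X_k$ and possibly of an independent randomizing variable. The procedure *based on* $T$ makes the decision $d(T_k,X_k)$ at stage $k$. The estimate is *proper* if $T_k\ge0$; normalization is immaterial. An estimate or a procedure is *symmetric* if its $k$th member is invariant under permutations of $X_1,\dots,X_{k-1}$, for every $k$.

For instance, a Bayes procedure for any prior on $\boldsymbol\theta$ is based on the conditional law of $\theta_k$ given $X_1,\dots,X_{k-1}$. This estimate is proper and loss-free. It is symmetric if the prior is exchangeable.

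Under (I) the matrix $\Gamma=(\int f_if_j\,d\mu)$ is invertible, and $\Gamma\mathbf 1=\mathbf 1$. Put
$$h=\Gamma^{-1}f,\qquad S_k=\sum_{j\le k}h(X_j).$$
Then $h$ is bounded, $\int h\,dP_\theta=\epsilon_\theta$, and $(\mathbf 1,h)=1$. By (I), the variance of $(w,h)$ under any $P_\theta$ vanishes only if $w$ is a multiple of $\mathbf 1$. Van Ryzin's procedure $\mathbf t^*$ is based on $T_k=S_{k-1}$. For this and the other specific estimates below we take $T_1$ uniform; the first stage affects $D_N$ by $O(1)$.

For $m\ge3$ and $\lambda>0$, let $L'$ be defined by
$$L'_3=L_3+\lambda L_2,\qquad L'_\theta=L_\theta\quad(\theta\ne3).\tag{3.1}$$
Primes on $\mathbf t,\rho,\phi$ will refer to $L'$. Call a pair of procedures *ordered* if
$$(L_2,t_k)\ge(L_2,t_k')\quad\text{for all $k$ and all observations.}$$

LEMMA 3.1. *The procedures for $L$ and $L'$ based on one proper estimate are ordered.*

PROOF. If $d$ minimizes a function $\alpha(\cdot)$ and $d'$ minimizes $\alpha(\cdot)+\gamma L(2,\cdot)$ with $\gamma>0$, adding the two defining inequalities gives
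$$L(2,d')\le L(2,d).\tag{3.2}$$
Here $\gamma=\lambda T_{k3}f_3(X_k)\ge0$. When $\gamma=0$ the two decisions coincide. ∎

LEMMA 3.2. *If $\theta_k$ is drawn from $p\in\Delta$ independently of the past, the expected loss at stage $k$ is at least $\phi(p)$. Moreover, $0\le D_M^+\le D_N^+$ for $M\le N$.*

PROOF. Given the past, $t_k$ is a rule for the component problem, which proves the first assertion. A constant sequence shows that $D_M^+\ge0$. Now continue a worst sequence of length $M$ by independent draws from $p=\nu_M/M$. The added loss is at least $(N-M)\phi(p)$, while $E\phi(\nu_N)\le N\phi(p)$ by concavity. ∎

Symmetry is used only through the following lemma, which turns an upper bound on the regret into a lower bound.

LEMMA 3.3. *Let $\mathbf t$ be symmetric. Let $A,A^*$ be finite measures on $\Omega^N$ such that*
$$A\{\nu_{k-1}=\nu,\ \theta_k=\theta\}\le K\,A^*\{\nu_{k-1}=\nu,\ \theta_k=\theta\}$$
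*for all $k\le N$, $\nu$ and $\theta$. Then $\int(D_N^+-D_N)\,dA\le K\int(D_N^+-D_N)\,dA^*$.*

PROOF. By symmetry the risk at stage $k$ is a function $R(\nu_{k-1},\theta_k)$. Let $F(\nu)$ be the largest total risk among finite sequences with count vector $\nu$, with $F(0)=0$. Then
$$\sigma(\nu,\theta)=F(\nu+\epsilon_\theta)-F(\nu)-R(\nu,\theta)\ge0.$$
Telescoping gives
$$D_N^+-D_N=\{D_N^++\phi(\nu_N)-F(\nu_N)\}+\sum_{k=1}^N\sigma(\nu_{k-1},\theta_k).$$
Each term on the right, including the first, is a nonnegative function of a single pair $(\nu_{k-1},\theta_k)$. Integrate term by term. ∎

**4. Main theorems.** In this section $m\ge3$, and (I) and (III) are assumed.

THEOREM 4.1. *Let $L$ and $L'$ be regular and related by* (3.1), *and let $L_1$ and $L_2$ be minimized by different decisions. There are $c>0$ and $N_0$ such that, for every $N\ge N_0$ and every ordered pair $\mathbf t,\mathbf t'$,*

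(a) $\max\{D_N^\pm(\mathbf t;L),\,D_N^\pm(\mathbf t';L')\}\ge cN^{1/2}$;

(b) $\max\{D_N^+(\mathbf t;L),\,D_N^+(\mathbf t';L')\}\ge cN^{1/2}$ *if both procedures are symmetric.*

*In particular,* (a) *holds for the procedures based on any proper estimate, and* (b) *for those based on any proper symmetric estimate, even one chosen with knowledge of $N$, $L$ and $L'$.*

PROOF. Both maxima are nondecreasing in $N$ (Lemma 3.2), so let $N=2M$ with $M\ge16$. Write $D$ for the maximum under consideration. We show that if $D$ were small, the difference of the two losses would be a nonnegative and nearly unbiased estimate of a multiple of the frequency of state 3.

(i) *The states.* Put
$$p(s,y)=\big((1-y)(1-s),\ (1-y)s,\ y,\ 0,\dots,0\big),\qquad \kappa(s)=\int L(2,d(p(s,0),x))\,dP_3.$$
The Bayes decisions for $L$ and $L'$ agree at $p(s,0)$. Hence
$$\rho'(p(s,0))-\rho(p(s,0))=\lambda\kappa(s)\epsilon_3.\tag{4.1}$$
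By Lemma 2.1, $\kappa$ is continuous. It is nonincreasing by (3.2), since the Bayes decision minimizes $L(1,\cdot)+\{sf_2/((1-s)f_1)\}L(2,\cdot)$. The hypothesis on the first two rows gives $\kappa(0)>\kappa(1)$. Therefore
$$\int_0^1\{\kappa(s)-\kappa(\tfrac{1+s}2)\}\,ds=\int_0^{1/2}\{\kappa(s)-\kappa(1-s)\}\,ds>0.$$
Fix $\eta\in(0,\frac14]$ so small that, with $\operatorname{Av}$ denoting the average over $s\in[\eta,1-\eta]$,
$$\beta=\lambda\operatorname{Av}\{\kappa(s)-\kappa(\tfrac{1+s}2)\}>0.$$

For $0\le y\le M^{-1/2}$ define a law $A_y$ on $\Omega^N$ as follows. Draw $s$ uniformly from $[\eta,1-\eta]$, draw the first $M$ states independently from $p(s,y)$, and let the last $M$ states all equal 2. Write $E_y$ for expectation over these states and their observations. All bounds below are uniform in $y$ and in the procedures.

(ii) *The mean regret is small on both sides.* We claim that, for each of the two procedures,
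$$|E_yD_M|+|E_yD_N|\le CD+o(M^{1/2}).\tag{4.2}$$
Lemma 3.2 and concavity, applied given $s$, show that $0\le E_yD_M\le D$. Also $E_yD_N\le D$, and in case (a) $E_yD_N\ge-D$. It remains to bound $E_yD_N$ from below in case (b).

Define $A_y^*$ by drawing $s$ uniformly from $[0,1]$, then the first $M$ states independently from $p(s,y)$ and the last $M$ independently from $p(s,0)$. Use Lemma 3.2 and the inequality $\phi(\nu_N)\le(\nu_N,\rho(p(s,0)))$, and then Lemma 2.1, to get
$$\int D_N\,dA_y^*\ge-M\int_0^1B(p(s,y),p(s,0))\,ds\ge-CMy\,\omega(Cy)=-o(M^{1/2}).\tag{4.3}$$

Let $A$ be the restriction of $A_y$ to sequences with at most $M/2$ threes. We verify the hypothesis of Lemma 3.3 for $A$ and $A_y^*$. For $k\le M$ it holds with $K=2$. For $k=M+i+1$, $0\le i<M$, the measure $A$ charges only the events
$$\theta_k=2,\qquad \nu_{k-1}=(l-b,\ b+i,\ M-l,\ 0,\dots,0),\qquad 0\le b\le l,\quad l\ge M/2.$$
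Under $A_y$ and $A_y^*$ the number $M-l$ of threes has the same law and is independent of $s$. Given this number, the probability of the event under $A_y$ is at most
$$\frac2\eta\int_0^1\binom lb s^{b+1}(1-s)^{l-b}ds=\frac2\eta\cdot\frac{b+1}{(l+1)(l+2)}.$$
Under $A_y^*$ it equals
$$\int_0^1\binom{l+i}{b+i}s^{b+i+1}(1-s)^{l-b}ds=\frac{b+i+1}{(l+i+1)(l+i+2)}.$$
Since $i\le2l$, the hypothesis holds with $K=18/\eta$.

The omitted sequences have $A_y$-probability $O(1/M)$ by Chebyshev's inequality, and $D_N^+-D_N=O(M)$. Lemma 3.3 and (4.3) now give
$$D_N^+-E_yD_N\le(18/\eta)\{D_N^++o(M^{1/2})\}+C.$$
This proves (4.2).

(iii) *A nonnegative statistic.* Since the pair is ordered,
$$G=M^{-1}\sum_{k=M+1}^N(L_2,t_k-t_k')$$
satisfies $0\le G\le C$. Let $g(y)=E_yG$. The expected loss of $\mathbf t$ over the last $M$ stages is $E_y\{D_N-D_M+\phi(\nu_N)-\phi(\nu_M)\}$. By (4.2), and by Lemma 2.2 given $s$, this equals
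$$M\operatorname{Av}\{\phi(p(s,y)+\epsilon_2)-\phi(p(s,y))\}+O(D)+o(M^{1/2}).$$
The same holds for $\mathbf t'$ and $\phi'$, and $L_2'=L_2$. With $\chi=\phi'-\phi$, subtraction gives
$$g(y)=\operatorname{Av}\{\chi(p(s,y))-\chi(p(s,y)+\epsilon_2)\}+O(D/M)+o(M^{-1/2}).$$
Expand $\phi$ and $\phi'$ by means of $\phi(\xi')=(\xi',\rho(\xi))-B(\xi',\xi)$, at $\xi=p(s,0)$ and at $\xi=p(s,0)+\epsilon_2=2p(\frac{1+s}2,0)$. By (4.1) and Lemma 2.1, the two values of $\chi$ are $\lambda y\kappa(s)$ and $\lambda y\kappa(\frac{1+s}2)$, each with error at most $Cy\,\omega(Cy)$. Thus
$$g(y)=\beta y+O(D/M)+o(M^{-1/2}),\qquad0\le y\le M^{-1/2}.\tag{4.4}$$

(iv) *The contradiction.* Integrate $G$ over the last $M$ observations, whose law is $P_2^M$. Given $s$, apply Lemma 2.3 to a fixed multiple of the result, with $Q_0=(1-s)P_1+sP_2$ and $Q_1=P_3$. Its tail condition holds uniformly for $s\in[\eta,1-\eta]$ by (III). Take $y=\alpha M^{-1/2}$ with $\alpha$ small, average over $s$, and use the Schwarz inequality. This yields
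$$g(y)\le3\{g(0)g(2y)\}^{1/2}+C\alpha^2y.$$
Fix $\alpha\in(0,\frac12]$ small enough for the lemma to apply and for $C\alpha^2\le\beta/4$. Suppose $D\le cN^{1/2}$, with $c$ sufficiently small and $M$ sufficiently large. Then the error in (4.4) is at most $\beta y/100$ at each of the points $0,y,2y$. Dividing the last display by $\beta y$, we find
$$0.99\le3(0.01\times2.01)^{1/2}+0.25<0.68,$$
which is false. The final assertion of the theorem follows from Lemma 3.1. ∎

THEOREM 4.2. *Fix a proper estimate $T$. For Lebesgue almost every nontrivial $m\times n$ loss matrix, the procedure based on $T$ satisfies*

(a) $\limsup N^{-1/2}D_N^\pm>0$;

(b) $\limsup N^{-1/2}D_N^+>0$ *if $T$ is symmetric.*

PROOF. The set of matrices for which the limit superior vanishes is Borel, since $d(\xi,x)$ is jointly measurable in $L,\xi,x$. A regular nontrivial matrix has two rows with different minimizers. There are finitely many pairs of rows, so it suffices to treat the matrices for which these are rows 1 and 2. Fix every row but the third. By Theorem 4.1, each line in the direction $L_2$ in the space of third rows contains at most one regular matrix of the set. Fubini's theorem completes the proof. ∎

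EXAMPLE. Let $P_1,P_2,P_3$ be normal on $\mathbb R^3$ with means $\epsilon_1,\epsilon_2,\epsilon_3$ and identity covariance. Under each, $v=(\log(f_1/f_3),\log(f_2/f_3))$ is nondegenerate normal. The density of $(f_1,f_2)$ is that of $v$ divided by $f_1f_2f_3\ge ce^{-C\|v\|}$, so (II) holds.

Let $L$ be the zero-one loss for testing whether $\theta=2$, with rows $(0,1),(1,0),(0,1)$. For $\lambda=2$ the third row of $L'$ is $(2,1)$. Subtracting 1 from that row changes neither decisions nor regret, and gives the zero-one loss for testing whether $\theta=1$. Interchanging the first two coordinates carries one test into the other.

Suppose that $T_k\ne0$ is a proper symmetric function of $X_1,\dots,X_{k-1}$, equivariant under this interchange. Ties have probability zero by (I), so the two regrets in Theorem 4.1(b) are equal. Hence
$$D_N^+\ge cN^{1/2}\qquad(N\ge N_0)$$
for the single matrix $L$. This applies to $S_{k-1}^+$, to the Euclidean projection of $S_{k-1}/(k-1)$ on $\Delta$, to the maximum likelihood estimate on $\Delta$ (of least norm, if not unique), and to the posterior mean under a symmetric Dirichlet prior. The same lower bound holds for $N(-1,1)$, $N(1,1)$, $N(0,1)$ on the line, where (I) and (III) hold and reflection supplies the interchange.

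**5. Higher order bounds when one requirement is dropped.** In this section $L$ is any regular matrix. We first drop properness. The following theorem carries the arguments of [14, Section 5] over to $m$ states.

THEOREM 5.1. *The procedure based on $T_k=S_{k-1}$ has $D_N^\pm=o(N^{1/2})$ under* (I). *Under* (II) *it has $-C\le D_N\le C\log N$ for all $\boldsymbol\theta$ and $N\ge2$, and the procedure based on $S_{k-1}^+$ has $D_N^\pm\le CN^{1/2}$.*

PROOF. By independence and unbiasedness, the risk at stage $k\ge2$ is the mean of
$$(h(X_k),\rho(S_{k-1}))=\phi(S_k)-\phi(S_{k-1})+B(S_k,S_{k-1}).$$
Hence
$$D_N=\sum_{k=2}^NEB(S_k,S_{k-1})-\{\phi(\nu_N)-E\phi(S_N)\}+O(1).$$
Lemma 2.2 bounds the term in braces. Since $(\mathbf 1,S_{k-1})=k-1$, Lemma 2.1 gives $0\le B(S_k,S_{k-1})\le C/k$ under (II). It also shows that truncation then changes the risk at stage $k$ by at most
$$Ck^{-1}E\|S_{k-1}^-\|\le Ck^{-1}E\|S_{k-1}-\nu_{k-1}\|\le Ck^{-1/2}.$$
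This proves the assertions under (II).

Under (I), Lemma 2.1 and (2.2) give
$$EB(S_k,S_{k-1})\le C\sum_u\int\Pr\{|(S_{k-1},uf(x))|\le C\}\,d\mu(x),$$
where $u$ runs over the differences of distinct columns. Put $w=uf(x)$, so that $c\le\|w\|\le C$, and let $p=\nu_{k-1}/(k-1)$. Take $k$ large. If $|(p,w)|>k^{-1/8}$, the probability is at most $Ck^{-3/4}$ by Chebyshev's inequality. The remaining $x$ have measure at most $\omega(Ck^{-1/8})$. For them $w$ is at distance at least $c$ from the multiples of $\mathbf 1$, so each $(h(X_j),w)$ has variance at least $c$. The Berry–Esseen theorem then bounds the probability by $Ck^{-1/2}$. Thus $EB(S_k,S_{k-1})=o(k^{-1/2})$ uniformly in $\boldsymbol\theta$, and summation finishes the proof. ∎

In particular, the order in Theorems 4.1 and 4.2 is exact under (II). Next we let the estimate depend on the loss. Here an explicit form of the complete class theorem suffices.

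THEOREM 5.2. *Let $T_k$ be the point of least norm among the minimizers of $B(q,S_{k-1})$ over $q\in\Delta$. This proper symmetric estimate gives $D_N^+=o(N^{1/2})$ under* (I), *and $D_N^+\le C\log N$ for $N\ge2$ under* (II).

PROOF. The function minimized is continuous and convex. The point $q=T_k$ is measurable, being the limit as $j\to\infty$ of the unique minimizers of $B(q,S_{k-1})+\|q\|^2/j$. By (2.1) and Lemma 2.1 the gradient at $q$ is $\rho(S_{k-1})-\rho(q)$. Its inner product with $\epsilon_\theta-q$ is nonnegative, that is,
$$\rho_\theta(S_{k-1})-\rho_\theta(q)\ge B(q,S_{k-1})\ge0\qquad(\theta\in\Omega).$$
So the risk at every stage is at most that of the signed procedure in Theorem 5.1. ∎

Finally we drop symmetry. Define
$$U_0=0,\qquad U_k=\{U_{k-1}+k\,h(X_k)\}^+.\tag{5.1}$$
Each coordinate follows the recursion of Lindley [6] and Page [8], here with increasing weights. Truncation at every step is also used in regret matching by Tammelin [12]. The purpose of the weights is to produce a gain whenever the frequencies of the states drift, and this gain pays for the bias of truncation.

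THEOREM 5.3. *Under* (II), *the proper loss-free estimate $T_k=U_{k-1}$ gives $D_N^+\le C\log N$, $N\ge2$, for every regular loss matrix.*

PROOF. Fix $N$ and $\boldsymbol\theta$. Write $U_k-U_{k-1}=k\{h(X_k)+r_k\}$, where $r_k\ge0$ and $\|r_k\|\le C$. Put
$$W_k=\tfrac12k(k+1),\qquad V_k=U_k/W_k,\qquad q_k=W_k^{-1}\sum_{j\le k}j\epsilon_{\theta_j},\qquad\delta_k=\|V_k-q_k\|.$$
Then $q_k\in\Delta$ is not random, and $(\mathbf 1,V_k)\ge1$.

(i) *Reduction to three error terms.* Let $a(\xi)=\rho(\nu_N)-\rho(\xi)$ and $b(\xi)=B(\xi,\nu_N)\ge0$. By unbiasedness,
$$D_N=O(1)-\sum_{k=2}^NE(h(X_k),a(U_{k-1})).$$
By (2.1),
$$-(h(X_k),a(U_{k-1}))=(r_k,a(V_{k-1}))+k^{-1}\{b(U_{k-1})-b(U_k)+B(U_k,U_{k-1})\}.$$
Lemma 2.1 gives $B(U_k,U_{k-1})\le Ck^2/W_{k-1}\le C$. Summation by parts and the homogeneity of $b$ give
$$\sum_{k=2}^Nk^{-1}\{b(U_{k-1})-b(U_k)\}\le b(U_1)-\tfrac12\sum_{k=2}^Nb(V_{k-1}).$$
Consequently
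$$D_N\le C\log N+\sum_{k=2}^NE\{\|r_k\|\,\|a(V_{k-1})\|-\tfrac12b(V_{k-1})\}.\tag{5.2}$$

By (2.1) and Lemma 2.1, for every $v$,
$$0\le b(V_k+v)\le b(V_k)+(v,a(V_k))+C\|v\|^2.$$
Minimizing over $v$ yields the usual inequality for smooth convex functions, $b(V_k)\ge c\|a(V_k)\|^2$. Let $\alpha_k=\|a(q_k)\|$, which is not random. Since $\|a(V_k)-a(q_k)\|\le C\delta_k$,
$$\|a(V_k)\|\le\alpha_k+C\delta_k,\qquad b(V_k)\ge c\alpha_k^2-C\delta_k^2.$$
Insert these in (5.2) and maximize each summand over $\alpha_{k-1}$. The result is
$$D_N\le C\log N+C\sum_{k=2}^N\big\{E\delta_{k-1}^2+E(\|r_k\|\delta_{k-1})+(E\|r_k\|)^2\big\}.\tag{5.3}$$

(ii) *The first two terms.* Let $Y_k=\sum_{j\le k}j\{h(X_j)-\epsilon_{\theta_j}\}$ and $Y_k^*=\max_{j\le k}\|Y_j\|$. Doob's inequality gives $E(Y_k^*)^2\le Ck^3$. By induction from (5.1), for each coordinate $\theta$,
$$\sum_{j\le k}jr_{j\theta}=\max_{0\le j\le k}\Big\{-\sum_{i\le j}i\,h_\theta(X_i)\Big\}\le Y_k^*.$$
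Since $U_k=W_kq_k+Y_k+\sum_{j\le k}jr_j$, we get $\delta_k\le CY_k^*/k^2$, and so $E\delta_k^2\le C/k$. For $J=2,4,8,\dots$ we also get
$$\sum_{J\le k<2J}\|r_k\|\delta_{k-1}\le C\,\frac{Y_{2J}^*}{J}\cdot\frac{Y_{2J}^*}{J^2},$$
and the right side has bounded mean. Thus the first two terms contribute $O(\log N)$ to (5.3).

(iii) *The third term.* It suffices to prove $\Pr\{r_{k\theta}>0\}\le Ck^{-1/2}$, which we do by a gambler's ruin argument. If $r_{k\theta}>0$, then $U_{k\theta}=0$, and hence $\sum_{i=j}^ki\,h_\theta(X_i)\le0$ for every $j\le k$. The summands have nonnegative means. So, with $J=\lceil k/2\rceil$, the sums
$$Z_l=\sum_{i=k-l+1}^k(i/k)\{h_\theta(X_i)-Eh_\theta(X_i)\},\qquad l=1,\dots,J,$$
are then all nonpositive.

The increments of $Z$ are independent, centered and bounded, with variances at least $c$. Let $\tau$ be the first $l$ with $Z_l\notin[-J^{1/2},0]$, or $J$ if there is none. Since $EZ_\tau=0$ and $Z_\tau\le C$, we have $E|Z_\tau|\le C$. Since $|Z_\tau|\le CJ^{1/2}$, it follows that
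$$cE\tau\le EZ_\tau^2\le CJ^{1/2}.$$
If all the $Z_l$ are nonpositive, then $\tau=J$ or $|Z_\tau|>J^{1/2}$. By Markov's inequality each event has probability at most $CJ^{-1/2}$. Hence $(E\|r_k\|)^2\le C/k$, and (5.3) proves the theorem. ∎

**6. Comments.**

(i) The cost of properness is invisible in the empirical Bayes problem. Suppose the states are drawn independently from $p$, and $T_k\in\Delta$ depends only on the past. Under (II), for regular $L$, the excess risk at stage $k$ is $EB(p,T_k)\le CE\|T_k-p\|^2$. A bias of order $k^{-1/2}$ therefore enters only through its square. When the frequencies drift, as they do under $A_y$, it enters to the first power.

(ii) Theorem 4.1 also says how negative a good estimate must be. Assume (II), and let $T_k$ be a symmetric function of the past with $(\mathbf 1,T_k)=1$. Suppose it gives $D_N^+=o(N^{1/2})$ for both $L$ and $L'$. Truncation changes the risk at stage $k$ by at most $CE\|T_k^-\|$. Hence
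$$\max_{\boldsymbol\theta}\sum_{k\le N}E\|T_k^-\|\ge cN^{1/2}$$
for large $N$. For Van Ryzin's estimate $S_{k-1}/(k-1)$ this sum is $O(N^{1/2})$, so it uses the least possible order of negative mass.

(iii) Theorem 4.1 is not confined to procedures based on estimates. For $n=2$, passing from $L$ to $L'$ amounts to raising the cost of one decision in state 3. The pair is ordered exactly when that decision never becomes more probable as a result. Symmetric procedures with regret $o(N^{-1/2})$ for both matrices must therefore, for some data, respond to a rise in the cost of a decision by choosing it more often.

(iv) By Theorem 5.2, "almost every" cannot be replaced by "every" in Theorem 4.2(b). Our theorems do not cover the $m$-way zero-one loss, $m\ge3$, which is not regular; for that loss, taking positive parts almost surely changes no decision. Some overlap of the distributions is also essential to the argument, since a nonnegative unbiased $h$ exists if each $P_\theta$ charges a set that is null for all the others. We have not determined the best order when (I) holds and (III) fails.

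## REFERENCES

[1] DEWASURENDRA, P. (2026). Dirichlet follow-the-leader closes the gap in simultaneous multiclass U-calibration. arXiv:2608.06656.

[2] DOSS, H. and SETHURAMAN, J. (1989). The price of bias reduction when there is no unbiased estimate. *Ann. Statist.* **17** 440–442.

[3] FRONGILLO, R., LUO, H., MEHTA, N. A. and SCHNEIDER, J. (2026). Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866.

[4] GARG, S., WU, Y., BALAKRISHNAN, S. and LIPTON, Z. C. (2020). A unified view of label shift estimation. arXiv:2003.07554.

[5] HANNAN, J. F. (1957). Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games* **3** 97–139. Princeton Univ. Press.

[6] LINDLEY, D. V. (1952). The theory of queues with a single server. *Proc. Cambridge Philos. Soc.* **48** 277–289.

[7] LUO, H., SENAPATI, S. and SHARAN, V. (2024). Optimal multiclass U-calibration error and beyond. *Advances in Neural Information Processing Systems* **37**.

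[8] PAGE, E. S. (1954). Continuous inspection schemes. *Biometrika* **41** 100–115.

[9] ROBBINS, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Prob.* 131–148.

[10] SAMUEL, E. (1963). Asymptotic solutions of the sequential compound decision problem. *Ann. Math. Statist.* **34** 1079–1094.

[11] SOMEKH-BARUCH, A., LESHEM, A. and SALIGRAMA, V. (2016). On the non-existence of unbiased estimators in constrained estimation problems. arXiv:1609.07415.

[12] TAMMELIN, O. (2014). Solving large imperfect information games using CFR+. arXiv:1407.5042.

[13] VAN RYZIN, J. (1966). The compound decision problem with $m\times n$ finite loss matrix. *Ann. Math. Statist.* **37** 412–424.

[14] VAN RYZIN, J. (1966). The sequential compound decision problem with $m\times n$ finite loss matrix. *Ann. Math. Statist.* **37** 954–975.

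[15] VARDEMAN, S. B. (1978). Admissible solutions of finite state sequence compound decision problems. *Ann. Statist.* **6** 673–679.

[16] WU, R., GUO, C., SU, Y. and WEINBERGER, K. Q. (2021). Online adaptation to label distribution shift. *Advances in Neural Information Processing Systems* **34**. arXiv:2107.04520.
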